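# Finding the Mode of a Log-Concave Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Locating the highest point of a mixture density is a basic task in clustering, tracking and robust estimation. Existing worst-case guarantees in high dimension require the components to be translates of one radial kernel. We determine the oracle complexity of the problem for arbitrary smooth, strongly log-concave components. With $n$ components of condition number at most $\kappa\ge2$, reaching a fraction $e^{-\varepsilon}$ of the maximum takes $((\log n)/\varepsilon)^{\Theta(\kappa\log n)}$ queries, for $\kappa$ and $1/\varepsilon$ up to a small power of $n$. The upper bound comes from a reduction to online learning and is independent of the dimension, the weights and the scales of the components. The lower bound is unconditional. The same reduction gives tight bounds for negatively tilted risk minimization with convex Lipschitz losses. For explicit Gaussian mixtures, we show under Gap-ETH that the linear dependence on $\kappa$ is necessary and that no constant-factor approximation runs in polynomial time.

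## 1 Introduction

Given $n$ densities that are each easy to maximize, how hard is it to maximize their sum? The question arises whenever a point prediction must be extracted from a mixture model or a kernel density estimate (KDE). It also arises in robust learning, where negatively tilted risk minimization discounts outliers by maximizing a sum of exponentiated negative losses (Li et al., 2021).

Practitioners use local methods such as mean shift (Carreira-Perpiñán, 2000; Comaniciu and Meer, 2002). These have no global guarantee, and even isotropic Gaussian mixtures can have more modes than components (Edelsbrunner et al., 2013).

Global guarantees are known for KDEs with a radial kernel. Lee et al. (2021) give a quasi-polynomial approximation scheme for the Gaussian kernel, and Luo et al. (2023) extend it to other radial kernels. The latter note that the method of Shenmaier (2019) takes time $d\cdot n^{O(\log n)}$ for the Gaussian kernel at fixed accuracy in $\mathbb R^d$. They prove NP-hardness for the box kernel, and ask whether the Gaussian kernel admits a polynomial-time algorithm or a hardness result. All of these algorithms use the fact that each component depends only on the Euclidean distance to its center. To our knowledge, the complexity has remained open for components of different shapes, including Gaussian mixtures with full covariance matrices.

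We treat the components as the losses of an online learning problem. At each step, the learner receives a component drawn from the posterior at its current point. We show that this process visits an approximate global mode with probability roughly $e^{-R}$, where $R$ is the learner's regret.

We make three contributions. (1) We give an algorithm for well-conditioned log-concave mixtures and prove that its exponent is optimal up to a constant factor. (2) We do the same for convex Lipschitz losses, which covers tilted risk minimization. (3) We prove conditional lower bounds for explicit Gaussian mixtures across condition numbers and accuracies. The case $\kappa=1$ answers the question of Luo et al. for the Gaussian kernel at constant accuracy. Sect. 2 sets up the problem and Sect. 3 states the results. Sect. 4 covers limitations, and Sect. 5 summarizes.

## 2 Background

Let $w$ be a positive probability vector and let
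$$f(x)=\sum_{i=1}^n w_i e^{-\ell_i(x)},$$
where each $\ell_i$ is convex on a common domain in $\mathbb R^d$. Let $x^*$ be a maximizer, and write $f^*=f(x^*)$ and $\Delta(x)=\log(f^*/f(x))$. We call $x$ an *$\varepsilon$-mode* if $\Delta(x)\le\varepsilon$. The *posterior* at $x$ is
$$q_x(i)=w_ie^{-\ell_i(x)}/f(x),\qquad q^*:=q_{x^*}.$$
A *query* at $x$ returns the value and a subgradient of every $\ell_i$ at $x$. A solver is *sound* if it returns an $\varepsilon$-mode with probability at least $1-\delta$.

A mixture on $\mathbb R^d$ is *$\kappa$-conditioned* if each $\ell_i$ is $\mu_i$-strongly convex and has a $\kappa\mu_i$-Lipschitz gradient. The scales $\mu_i>0$ are arbitrary. For Gaussians, $\kappa$ bounds the condition number of each covariance matrix, so every spherical mixture has $\kappa=1$.

In this setting the solver is given $w_i$, $\mu_i$ and the minimizer $m_i$ of each $\ell_i$. Moving constants into the weights and rescaling $f$, we assume $\ell_i(m_i)=0$. Then
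$$h:=-\log f^*\in[0,\log n]$$
measures how far the mode falls below the sum of the component peaks.

Write $U:=(\log n)/\varepsilon$. We call the parameters *admissible* if $n$ is sufficiently large and
$$1\le\kappa\le n^{c},\qquad n^{-c}\le\varepsilon\le c\log n,$$
where $c\le1/10$ is a sufficiently small positive constant. This range runs from inverse-polynomial error to polynomial approximation factors.

**Online learning.** A *learner* is a deterministic rule that chooses $x_t$ from the indices $i_1,\dots,i_{t-1}$. Its regret against $x^*$ is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\ell_{i_t}(x_t)-\ell_{i_t}(x^*)\big).$$
Our learners are versions of online gradient descent (Zinkevich, 2003; Hazan et al., 2007). Drawing a latent index from the current posterior is familiar from stochastic EM (Celeux and Diebolt, 1985) and from sampling methods for marginal MAP (Doucet et al., 2002). Our concern is the probability that a short run reaches the global optimum.

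## 3 Mode Finding

We first study solvers with oracle access, then turn to explicit Gaussian mixtures.

### 3.1 Log-concave components

A *posterior run* of a learner draws $i_t\sim q_{x_t}$ at each step $t=1,\dots,T$. We write $\mathbb E_*$ for expectation when the indices are instead drawn independently from $q^*$.

**Lemma 1 (Regret identity).** *For every learner, a posterior run satisfies*
$$\mathbb E\exp\Big(-\sum_{t=1}^T\Delta(x_t)\Big)=\mathbb E_*\exp(-\mathrm{Reg}_T).$$
*It therefore visits an $\varepsilon$-mode with probability at least $\mathbb E_*e^{-\mathrm{Reg}_T}-e^{-T\varepsilon}$.*

Proofs are collected in Appx. A. Lemma 1 is a sequential relative of the variational identity behind EM (Neal and Hinton, 1998). If we could sample from $q^*$, mode finding would be a stochastic convex problem. The lemma bounds the cost of sampling from $q_{x_t}$ instead.

**Well-conditioned mixtures.** Define the following nondecreasing functions of $h$:
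$$H=h+\log(2\kappa)+\log(2+1/\varepsilon),\qquad u=2+H/\varepsilon,$$
$$T(h)=\lceil1000\kappa u^2\rceil,\qquad J(h)=\lceil u^{350\kappa H}\log(1/\delta)\rceil.$$
The solver does not know $h$, but the best value found so far bounds it from above. Using the incumbent in this way to set the number of trials is the stopping rule of Shorvon et al. (2026) for discrete MAP inference.

> **Algorithm 1: Posterior descent**
>
> 1. Set $\hat x\gets m_i$ for the $i$ of largest weight, $\hat h\gets-\log f(\hat x)$ and $j\gets0$.
> 2. While $j<J(\hat h)$:
>    - Set $j\gets j+1$ and $T\gets T(\hat h)$.
>    - Draw $i_0\sim w$. Set $x_1\gets m_{i_0}$ and $s_0\gets4\kappa\mu_{i_0}$.
>    - For $t=1,\dots,T$, draw $i_t\sim q_{x_t}$, then set $s_t\gets s_{t-1}+\mu_{i_t}/2$ and $x_{t+1}\gets x_t-\nabla\ell_{i_t}(x_t)/s_t$.
>    - Replace $\hat x$ by the best of $\hat x,x_1,\dots,x_T$, and set $\hat h\gets-\log f(\hat x)$.
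> 3. Return $\hat x$.

**Theorem 1 (Well-conditioned mixtures).** *Consider $\kappa$-conditioned mixtures with at most $n$ components, in any dimension.*

*(a) Algorithm 1 is sound.*

*(b) With probability at least $1-\delta$, it makes at most $1+T(\log n)J(h+\varepsilon)$ queries. For admissible parameters, it never makes more than $U^{O(\kappa\log n)}\log(2/\delta)$.*

*(c) For admissible parameters with $\kappa\ge2$, every randomized solver with success probability $2/3$ needs $U^{\Omega(\kappa\log n)}$ queries on some mixture of dimension $O(\kappa\log n)$.*

At fixed accuracy, the query complexity is thus $n^{\Theta(\kappa\log\log n)}$. Anisotropy within a component enters the exponent linearly, while differences in scale between components do not enter at all.

**Corollary 1.1.** *For fixed $\varepsilon$ and $\delta$, an $\varepsilon$-mode of any mixture of $n$ spherical Gaussians, with arbitrary weights and variances, can be found in $d\cdot n^{O(\log\log n)}$ arithmetic operations.*

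**Lipschitz mixtures.** Without curvature, regret grows like $\sqrt T$. Lemma 1 again gives the optimal exponent.

**Theorem 2 (Lipschitz mixtures).** *Let $G\ge1$ and $0<\varepsilon\le c$. Consider mixtures on the unit ball whose losses are convex and $G$-Lipschitz, with $n$ and $d$ unrestricted. The query complexity of finding an $\varepsilon$-mode with probability $2/3$ is $\exp(\Theta(G^2/\varepsilon))$.*

For example, consider the tilted risk $-\tau^{-1}\log\big(n^{-1}\sum_ie^{-\tau L_i(x)}\big)$, with convex 1-Lipschitz losses $L_i$ and $\tau\ge1$. Minimizing it globally over the unit ball to accuracy $\alpha\le c/\tau$ takes $\exp(\Theta(\tau/\alpha))$ queries.

### 3.2 Gaussian components

An oracle lower bound does not apply to a solver that can read means and covariances. For that setting we use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017). We state its bounded-occurrence form, which follows by the reduction of Papadimitriou and Yannakakis (1991).

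**Gap-ETH.** *There are constants $L$ and $\xi>0$ with the following property. Given a 3-CNF formula on $N$ variables, each occurring in at most $L$ clauses, no randomized $2^{o(N)}$-time algorithm distinguishes satisfiable formulas from those for which every assignment violates at least $\xi N$ clauses.*

In the next theorem, the constant $c$ may depend on $L$ and $\xi$.

**Theorem 3 (Gaussian mixtures).** *Assume Gap-ETH. Let $\kappa(n)\in\mathbb N$ and $\varepsilon(n)$ be admissible and computable in time $\mathrm{poly}(n)$, and put*
$$\Gamma(n)=\kappa\log\log U.$$
*Suppose that $\Gamma(n)\to\infty$ and $\Gamma(n+1)\le2\Gamma(n)$. Then no randomized algorithm finds an $\varepsilon$-mode of every $\kappa$-conditioned mixture of at most $n$ Gaussians in time $n^{o(\Gamma(n))}$ times a polynomial in the input length. This holds for diagonal covariances and, when $\kappa=1$, for unweighted Gaussian KDEs.*

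**Corollary 3.1.** *Assume Gap-ETH.*

*(a) Approximating the mode of a Gaussian KDE within any constant factor is impossible in time $n^{o(\log\log\log n)}$ times a polynomial in the input length.*

*(b) For $\kappa(n)\to\infty$ as in Theorem 3, the optimal exponent of $n$ for approximating the mode of a Gaussian mixture within a factor $n^c$ is $\Theta(\kappa)$.*

If $\Gamma$ is bounded, that is, if $\kappa=O(1)$ and $\varepsilon=\Omega(\log n)$, then Algorithm 1 takes polynomially many operations. Theorem 3 shows that neither condition can be dropped.

## 4 Discussion

Our results have several limitations. First, the matching bounds of Theorems 1 and 2 concern oracle access, and their hard instances are not Gaussian. For explicit Gaussians at fixed accuracy, the exponent of $n$ lies between $\kappa\log\log\log n$ and $\kappa\log\log n$, up to constants. We have not closed this gap, and its lower end is conditional.

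Second, the solver needs access to the individual components. We do not address the case where only $f$ and its gradient are available.

Finally, the constants have not been optimized, and we report no experiments. The prescribed number of trials is far too large for practical use, although each trial is cheap and the solver can be interrupted at any time.

## 5 Conclusion

The cost of maximizing a log-concave mixture is at most exponential in the regret of learning its components online. For well-conditioned components and for Lipschitz losses, no oracle algorithm improves this exponent by more than a constant factor. Under Gap-ETH, the linear dependence on the condition number persists for explicit Gaussian mixtures, and even a Gaussian KDE has no polynomial-time constant-factor approximation.

## Appendix A: Proofs

### Lemma 1 (Regret identity)

**Proof.** For every $x$ and $i$,
$$q_x(i)e^{-\Delta(x)}=\frac{w_ie^{-\ell_i(x)}}{f^*}=q^*(i)\,e^{-(\ell_i(x)-\ell_i(x^*))}.$$
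Multiply these equalities along a sequence $(i_1,\dots,i_T)$, with $x=x_t$ at step $t$. Summing over all sequences gives the identity.

The variable $\exp(-\sum_t\Delta(x_t))$ is always at most 1, and is at most $e^{-T\varepsilon}$ if no iterate is an $\varepsilon$-mode. This gives the second claim. $\Box$

### Theorem 1 (Well-conditioned mixtures), parts (a) and (b)

**Proof.** Put $T=T(h)$ and $\Lambda=h+\log(2(T+1))$. Call $(i_0,\dots,i_T)$ *good* if $\ell_{i_t}(x^*)\le\Lambda$ and $\mu_{i_t}\le\mu_{i_0}$ for all $0\le t\le T$. We bound the regret on good sequences, then the success probability of one trial, and then analyze the stopping rule.

**Regret.** Fix a good sequence. Write $\ell_t=\ell_{i_t}$, $\mu_t=\mu_{i_t}$, $D_t=\|x_t-x^*\|^2$, $v_t=\nabla\ell_t(x_t)$ and $v_t^*=\nabla\ell_t(x^*)$.

The quantity $\ell_t(x^*)-\ell_t(x_t)-\langle v_t,x^*-x_t\rangle$ is at least $\mu_tD_t/2$ by strong convexity. It is also at least $\|v_t-v_t^*\|^2/(2\kappa\mu_t)$ by convexity and smoothness (Nesterov, 2004, Thm. 2.1.5). Averaging the two bounds,
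$$\ell_t(x_t)-\ell_t(x^*)\le\langle v_t,x_t-x^*\rangle-\frac{\mu_t}4D_t-\frac{\|v_t-v_t^*\|^2}{4\kappa\mu_t}.$$
The update rule gives
$$\langle v_t,x_t-x^*\rangle=\frac{s_t}2(D_t-D_{t+1})+\frac{\|v_t\|^2}{2s_t}.$$
We have $\|v_t\|^2\le2\|v_t-v_t^*\|^2+2\|v_t^*\|^2$ and $s_t\ge s_0\ge4\kappa\mu_t$. Since $\ell_t$ is smooth and nonnegative, we also have $\|v_t^*\|^2\le2\kappa\mu_t\Lambda$. Using $s_t-s_{t-1}=\mu_t/2$, we get
$$\ell_t(x_t)-\ell_t(x^*)\le\frac{s_{t-1}}2D_t-\frac{s_t}2D_{t+1}+4\kappa\Lambda\,\frac{s_t-s_{t-1}}{s_t}.$$
The last fraction is at most $\log(s_t/s_{t-1})$. Strong convexity gives $D_1\le2\Lambda/\mu_{i_0}$, and goodness gives $s_T/s_0\le1+T/(8\kappa)$. Summing over $t$,
$$\mathrm{Reg}_T\le R:=4\kappa\Lambda\Big(1+\log\Big(1+\frac T{8\kappa}\Big)\Big).$$

**Discovery.** The set $\{i:\ell_i(x^*)>\Lambda\}$ has $q^*$-mass at most $e^{h-\Lambda}=1/(2(T+1))$. So $T+1$ independent draws from $q^*$ all avoid it with probability at least $1/2$. Given this, by exchangeability, $i_0$ has the largest scale with probability at least $1/(T+1)$.

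The algorithm draws $i_0$ from $w$, and $w_i\ge e^{-h}q^*(i)$. Apply Lemma 1 for each value of $i_0$ and average. A trial of length $T$ visits an $\varepsilon$-mode with probability at least
$$\frac{e^{-h}}{2(T+1)}e^{-R}-e^{-T\varepsilon}=e^{-\Lambda-R}-e^{-T\varepsilon}.\tag{1}$$

Since $H\ge\log4$ and $2\le u\le(2+1/\varepsilon)H$,
$$\Lambda\le2H+\log1001+2\log H\le8H.$$
Also $1+T/(8\kappa)\le126u^2$, so $R\le336\kappa H\log u$. Therefore
$$\Lambda+R+\log2\le350\kappa H\log u\le1000\kappa uH\le T\varepsilon.$$
It follows that (1) is at least $\frac12e^{-\Lambda-R}\ge u^{-350\kappa H}$.

**Soundness.** At all times $h\le\hat h\le\log n$. So the algorithm performs at least $J(h)$ trials, each of length at least $T(h)$. The step sizes do not depend on the length. Hence each trial succeeds with conditional probability at least $u^{-350\kappa H}$, and the first $J(h)$ trials all fail with probability at most $\delta$.

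**Complexity.** If one of these trials succeeds, then $\hat h\le h+\varepsilon$ from then on, and there are at most $J(h+\varepsilon)$ trials in total. In every case there are at most $J(\log n)$ trials, each of length at most $T(\log n)$. For admissible parameters, the values of $H$ and $u$ at $h=\log n$ are $O(\log n)$ and $U^{O(1)}$. This proves (b). $\Box$

Corollary 1.1 follows because a query to a spherical mixture takes $O(nd)$ operations, counting exponentials at unit cost.

### Tools for the lower bounds

The first tool is the usual packing argument for nonconvex optimization (Nemirovski and Yudin, 1983; Ma et al., 2019). Define the bump
$$B_z(x)=2\varepsilon\big(1-\|x-z\|^2/r^2\big)_+^2.$$
Its gradient has norm at most $4\varepsilon/r$ and is $(16\varepsilon/r^2)$-Lipschitz. The bump and its gradient vanish outside the open ball of radius $r$ about $z$.

**Lemma 2 (Hidden bumps).** *Take $V$ disjoint balls and one instance for each, all with the same side information. Suppose that each instance agrees with a common base instance outside its ball, and has all its $\varepsilon$-modes inside that ball. Then success probability $2/3$ on every instance requires at least $2V/3-1$ queries.*

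**Proof.** Fix the random bits of an $m$-query solver and run it on the base instance. Its queries and output meet at most $m+1$ balls. On the instance of any other ball it behaves identically and fails. Its average success probability is therefore at most $(m+1)/V$. $\Box$

Call $\phi$ a *Gaussian integral of mass $Z$* if $\phi(x)=Z\,\mathbb Ee^{-Q(x)}$, where the random function $Q$ is either identically $+\infty$ or a nonnegative quadratic polynomial with diagonal quadratic part. We call the diagonal coefficients the *precisions*. Sums of Gaussian integrals are Gaussian integrals, and their masses add. So are products, for which masses multiply and precisions add.

**Lemma 3 (Sparsification).** *For each $K_0$ there is $c_1>0$ with the following property. For admissible parameters, set*
$$\eta=\min\{1/8,\,7/\kappa\},\qquad k=\lfloor c_1\kappa\log n\rfloor.$$
*Let $\phi$ be a Gaussian integral on $\mathbb R^{2k}$ with precisions in $[\eta,7]$, mass at most $e^{K_0\eta k}$, and maximum $\phi^*\ge1$. Then $n$ random draws produce a sum $S$ of at most $n$ Gaussians of peak height one, with all precisions in one interval $[\lambda,\kappa\lambda]$, where $\lambda\ge1/(8\kappa)$. With probability at least $0.99$:*

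*(i) every maximizer $z$ of $\phi$ has $S(z)>e^{-\varepsilon}\max S$;*

*(ii) every $\varepsilon$-mode of $S$ is a $2\varepsilon$-mode of $\phi$.*

**Proof.** Write $Q=Q_0+s$ with $\min Q_0=0$ and $s\ge0$. Replace $Q$ by $Q_0$ with probability $e^{-s}$, and by $+\infty$ otherwise. This preserves $\phi$ and gives every surviving component peak height one.

If $\kappa\ge56$, the precisions lie in $[\eta,\kappa\eta]$. If $\kappa<56$, then $\eta=1/8$, and we raise every precision $a$ to 7 using
$$e^{-a(t-m)^2}=\sqrt{7/a}\;\mathbb Ee^{-7(t-p)^2},\qquad p\sim\mathcal N\Big(m,\frac1{2a}-\frac1{14}\Big).$$
The prefactors over the $2k$ coordinates multiply to at most $56^k$. We multiply the mass by $56^k$ and again discard components at random to compensate. In both cases the mass is $Z=e^{O(k/\kappa)}$, which is at most $n^{1/4}$ for small $c_1$.

The sets $\{Q:Q(x)\le t\}$ are halfspaces in a coefficient space of dimension $O(k)$, so they have VC dimension $O(k)$. For $n$ independent draws, their empirical frequencies are uniformly within $O(\sqrt{k/n})$ of their probabilities, with probability $0.99$ (Talagrand, 1994). Let $S$ be the sum of the $n$ sampled functions $e^{-Q}$. Since $e^{-Q}=\int_0^\infty e^{-t}\mathbf 1[Q\le t]\,dt$,
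$$\sup_x\Big|\frac ZnS(x)-\phi(x)\Big|=O\big(\sqrt k\,n^{-1/4}\big)\le\frac\zeta2,\qquad\zeta:=\frac{e^{-\varepsilon}\min\{\varepsilon,1\}}{10}.$$
The last inequality uses $k=O(n^c\log n)$, $\zeta\ge n^{-c}/30$ and $c\le1/10$.

A uniform error of $\zeta$ suffices for both conclusions. Put $t=\min\{\varepsilon,1\}$, so that $1-t/5>e^{-\varepsilon}$. For (i),
$$\frac{S(z)}{\max S}\ge\frac{1-\zeta}{1+\zeta}\ge1-\frac t5.$$
For (ii), an $\varepsilon$-mode $x$ of $S$ has
$$\phi(x)\ge e^{-\varepsilon}(\phi^*-\zeta)-\zeta\ge e^{-\varepsilon}\phi^*(1-t/5).\qquad\Box$$

The next lemma provides a whole circle of maximizers at a cost of only $O(1/\kappa)$ in log mass. This is where the factor $\kappa$ in the lower bounds comes from.

**Lemma 4 (Planar gadgets).** *Let $0<\eta\le1/8$ and $M\ge2$.*

*(a) There is a Gaussian integral $g$ on $\mathbb R^2$, with precisions in $\{\eta,\eta+3\}$ and mass $1+O(\eta)$, whose maximum is at least 1 and is attained at every point of the unit circle.*

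*(b) For a set $A$ of at most $M$ points on the unit circle, define*
$$\rho(y)=\tfrac12(1+\|y\|^2)e^{(1-\|y\|^2)/2},\qquad\chi_A(y)=(K_1M)^{-M}e^{-\|y\|^2}\prod_{a\in A}\|y-a\|^2,$$
*where $K_1$ is a large absolute constant. For up to three such sets $A_j$, the function $\prod_j\rho(y_j)-\prod_j\chi_{A_j}(y_j)$ is a Gaussian integral with precisions 3 and mass $O(1)$.*

**Proof.** We begin with a deconvolution formula. Let $0<\beta\le1$ and $\theta=1-\beta/3$, and let $W,W'$ be independent $\mathcal N(0,\frac\theta6I_2)$ vectors. For a real polynomial $P$, set
$$\tilde P(p)=\mathbb E\,P\big((p+\mathrm iW')/\theta\big).$$
This is real, by the symmetry of $W'$. The coordinates of $W+\mathrm iW'$ are independent and rotation invariant in $\mathbb C$, so $\mathbb E\tilde P(\theta y+W)=P(y)$. Completing the square gives
$$P(y)e^{-\beta\|y\|^2}=\int e^{-3\|y-p\|^2}\,\frac3{\pi\theta}\tilde P(p)e^{-(\beta/\theta)\|p\|^2}\,dp.\tag{2}$$
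For $P=1+\|y\|^2$, we have $\tilde P=1-1/(3\theta)+\|p\|^2/\theta^2\ge1/2$. In this case the mixing density in (2) is positive.

*Part (a).* Let $\sigma(t)=(1+t)e^{-t/4}$ and $a=2\eta e^{1/4}/(1-4\eta)$. Define
$$g(y)=e^{-\eta\|y\|^2}\big(1+a\,\sigma(\|y\|^2)\big).$$
The claims about mass and precisions follow from (2), and $g(0)\ge1$.

As a function of $t=\|y\|^2$, $\log g$ is concave on $[0,7]$, because $\sigma$ is. It is decreasing for $t\ge3$. Our choice of $a$ gives $a\sigma'(1)/(1+a\sigma(1))=\eta$, so $t=1$ is stationary. It is therefore a global maximizer.

*Part (b).* By (2) with $\beta=1/2$, the mixing density of $\rho$ is integrable and at least a constant times $e^{-3\|p\|^2/5}$.

For $\chi_A$, take $\beta=1$ and $P(y)=\prod_{a\in A}\|y-a\|^2$. For complex $v$ we have $|P(v)|\le(1+\|v\|)^{2M}$. Using $t^{2M}\le(14M)^Me^{t^2/14}$,
$$|\tilde P(p)|\le\mathbb E\big(1+\tfrac32\|p\|+\tfrac32\|W'\|\big)^{2M}=O\big((14M)^Me^{\|p\|^2/2}\big).$$
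Here $\beta/\theta=3/2$. So for large $K_1$, the signed mixing density of $\chi_A$ is bounded in absolute value by that of $\rho$. The difference of products therefore has a nonnegative mixing density with bounded integral. $\Box$

### Theorem 1 (Well-conditioned mixtures), part (c)

**Proof.** Use Lemma 3 with $\kappa'=\kappa/2$ in place of $\kappa$, applied to
$$\phi(x)=\prod_{j=1}^kg(x_j),\qquad x_j\in\mathbb R^2.$$
This function has mass $e^{O(\eta k)}$ and is maximal on the whole torus $\{x:\|x_j\|=1\text{ for all }j\}$. Fix a sum $S=\sum_ie^{-Q_i}$ satisfying (i). The Hessians of the $Q_i$ have eigenvalues in $[\mu,\kappa'\mu]$, where $\mu=2\lambda\ge1/(4\kappa')$.

**The instances.** Set $r^2=48\varepsilon/\mu=O(\kappa\varepsilon)$. For $z$ on the torus, take equal weights and losses $Q_i-B_z$. Their curvature lies in $[2\mu/3,(\kappa'+1/3)\mu]$, so their condition number is at most $(3\kappa'+1)/2\le\kappa$.

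The mixture is proportional to $Se^{B_z}$. This function exceeds $e^\varepsilon\max S$ at $z$, and is at most $\max S$ outside the ball of radius $r$ about $z$. Hence every $\varepsilon$-mode lies in that ball.

**Packing.** The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. A maximal $2r$-separated subset of $[-1,1]^k$ therefore has at least
$$\Big(\frac k{2\pi er^2}\Big)^{k/2}\ge(c_2U)^{k/2}$$
points, for an absolute constant $c_2>0$. Lift these points to the torus by $t\mapsto(t,\sqrt{1-t^2})$ in each coordinate, which does not decrease distances. Since $U\ge1/c$, for small $c$ we obtain at least $U^{k/4}\ge2n$ disjoint balls.

Discard the balls that contain a minimizer of some $Q_i$, of which there are at most $n$. For each remaining $z$, the strongly convex function $Q_i-B_z$ has the same minimizer and minimum as $Q_i$. So all remaining instances have the same side information. Lemma 2 gives a lower bound of $U^{k/4}/3-1=U^{\Omega(\kappa\log n)}$. $\Box$

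### Theorem 2 (Lipschitz mixtures)

**Proof.** We use Lemma 1 for the upper bound and Lemma 2 for the lower bound.

**Upper bound.** Projected subgradient descent from the origin, with step $1/(G\sqrt T)$, has regret at most $R=G\sqrt T$ against every point of the unit ball (Zinkevich, 2003). Take $T=\lceil4G^2/\varepsilon^2\rceil$. Then $T\varepsilon\ge2R$ and $1\le R\le3G^2/\varepsilon$.

By Lemma 1, a posterior run succeeds with probability at least $e^{-R}-e^{-2R}\ge e^{-R}/2$. Returning the best point of $\lceil4e^R\rceil$ runs uses $\exp(O(G^2/\varepsilon))$ queries.

**Lower bound.** Let $a^2=768\varepsilon\le1$, $k=\lfloor G^2/(16a^2)\rfloor$ and $r=1/4$. For $v\in\{\pm a\}^k$, take equal weights and losses
$$\ell_v(x)=\sum_{j=1}^k\log\cosh(ax_j)-\langle v,x\rangle-B_z(x).$$
On the unit ball, the first term has curvature at least $a^2/\cosh^21>256\varepsilon=16\varepsilon/r^2$. So $\ell_v$ is convex there. Its gradient has norm at most $2a\sqrt k+16\varepsilon\le G$.

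The mixture equals $e^{B_z}$ exactly, so its $\varepsilon$-modes lie within distance $r$ of $z$. The unit ball contains $2^k$ points at mutual distance at least $2r$. Lemma 2 gives $\frac232^k-1=\exp(\Omega(G^2/\varepsilon))$ queries. $\Box$

### Theorem 3 (Gaussian mixtures)

**Proof.** We reduce from the problem in Gap-ETH. Values are encoded as points on circles in orthogonal planes, a device used for other geometric problems by Giannopoulos et al. (2009).

**Parameters.** Let $\eta$ and $k$ be as in Lemma 3. Put $b=\lfloor\frac12\log_2\log U\rfloor$ and $M=2^b$. Given a formula on $N$ variables, choose the least admissible $n$ with $kb\ge N$. We have $kb=\Theta(\Gamma(n)\log n)$, and the growth condition on $\Gamma$ gives $kb=\Theta(N)$.

Add unused variables, and split the variables into $k$ groups of size $b$. Identify the $M$ assignments to a group with the vertices of a regular $M$-gon on the unit circle. Decode $x\in(\mathbb R^2)^k$ by rounding each $x_j$ to a nearest vertex.

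**Construction.** Write $j\in C$ if clause $C$ contains a variable of group $j$. Let $A_{C,j}$ be the set of assignments to that group that make a literal of $C$ true. Put $\omega=\eta/(3Lb)$ and
$$z_C(x)=\omega\Big(\prod_{j\in C}\rho(x_j)-\prod_{j\in C}\chi_{A_{C,j}}(x_j)\Big).$$
Call a set of clauses a *matching* if no two of them share a group. Define
$$\Xi(z)=\sum_{\text{matchings }\mathcal M}\ \prod_{C\in\mathcal M}z_C,\qquad\phi(x)=\Xi(z(x))\prod_{j=1}^kg(x_j).$$

By Lemma 4, each $z_C$ is a Gaussian integral of mass $Z_C=O(\omega)$. To draw a term of $\Xi$, include each clause independently with probability $Z_C/(1+Z_C)$, and return the zero function if the result is not a matching. There are at most $Lbk$ clauses, so this representation has mass $\prod_C(1+Z_C)=e^{O(\eta k)}$.

Each group belongs to at most one clause of a matching. Hence $\phi$ has precisions in $[\eta,\eta+6]$ and mass $e^{O(\eta k)}$, with an absolute implied constant.

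**Completeness.** We have $0\le\rho\le1$, with $\rho=1$ on the unit circle. Thus $0\le z_C\le\omega$ everywhere. At the encoding of a satisfying assignment, every clause has a vanishing factor $\chi$, so every $z_C$ equals $\omega$. For a satisfiable formula, therefore,
$$\phi^*=\Xi(\omega,\dots,\omega)(\max g)^k\ge1.$$

**Decoding.** Suppose that the assignment decoded from $x$ violates $C$. There are two cases.

- If $\|x_j\|\ge2$ for some $j\in C$, then $\rho(x_j)<0.6$.
- Otherwise, consider any $j\in C$. The decoded vertex lies outside $A_{C,j}$, so every point of $A_{C,j}$ is at distance at least $\sin(\pi/M)\ge1/M$ from $x_j$. Hence $\chi_{A_{C,j}}(x_j)\ge e^{-4}(K_1M^3)^{-M}$.

In both cases,
$$z_C(x)\le\omega(1-\gamma),\qquad\gamma:=e^{-12}(K_1M^3)^{-3M}.$$
Since $M\le\sqrt{\log U}$ and $U\ge1/c$, we have $\gamma\ge U^{-1/2}$ for small $c$.

Let $\mathcal N(C)$ be the set of clauses sharing a group with $C$, including $C$ itself. It has at most $3Lb$ members. The derivative $\partial\Xi/\partial z_C$ is the sum over matchings that avoid $\mathcal N(C)$, and $\Xi$ is at most this sum times $\prod_{C'\in\mathcal N(C)}(1+z_{C'})$. So whenever all entries of $z$ lie in $[0,\omega]$,
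$$\frac{\partial\log\Xi}{\partial z_C}\ge e^{-3Lb\omega}=e^{-\eta}\ge\frac12.$$

Now suppose that the formula is satisfiable and that the decoding of $x$ violates at least $\xi N$ clauses. Integrating along the segment from $z(x)$ to $(\omega,\dots,\omega)$ gives
$$\log\frac{\phi^*}{\phi(x)}\ge\frac12\omega\gamma\xi N=\Omega(\gamma\eta k)=\Omega(\gamma\log n)=\Omega(\varepsilon\sqrt U).$$
For small $c$ this exceeds $2\varepsilon$. Thus every $2\varepsilon$-mode of $\phi$ decodes to an assignment violating fewer than $\xi N$ clauses.

**The reduction.** Draw $S$ as in Lemma 3, run the supposed algorithm on it, and decode the output. Accept if fewer than $\xi N$ clauses are violated. This test never accepts a formula on which every assignment violates at least $\xi N$ clauses. By Lemma 3(ii), it accepts a satisfiable formula with probability above $1/2$, which repetition amplifies. When $\kappa=1$, the components of $S$ have equal heights and all precisions 7, so $S$ is an unweighted KDE up to scaling.

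Each draw uses biased coins and explicit densities in at most six dimensions. These densities are built from Gaussians and polynomials of degree $O(M)$, and $M^{O(M)}\le n$. Numerical integration on a grid simulates them, with rounding and total variation errors $1/\mathrm{poly}(n)$, in time $\mathrm{poly}(n)$. Gaussian kernels are bounded and Lipschitz in their centers, so a fine enough grid changes the represented function by at most $\zeta/2$ uniformly. The proof of Lemma 3 allows this additional error.

The instance therefore has rational parameters and length $\mathrm{poly}(n)$. Since $\Gamma(n)\to\infty$, the total running time is
$$n^{O(1)+o(\Gamma(n))}=2^{o(N)},$$
which contradicts Gap-ETH. $\Box$

For Corollary 3.1(a), take $\kappa=1$ and $\varepsilon$ constant. For part (b), take $\varepsilon=c\log n$ and use Theorem 1(b) for the upper bound.
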